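# The Convergence of TopK SGD When Most Updates Are Never Applied

Claude

*Autonomous unpublished manuscript*

## Abstract

In TopK SGD, each node transmits only the $K$ largest of the $n$ entries of its accumulated gradient. The standard theory treats this method as SGD with a delay of about $n/K$. It gives no guarantee during the first $n/K$ steps, and at best it recovers the rate of SGD.

We prove that TopK SGD can be exponentially faster than SGD. Consider a smooth convex objective with a well-spread near-minimizer of bounded $\ell_1$ norm. With an increasing learning rate and no other change, TopK SGD reaches accuracy $\varepsilon$ in $\mathrm{poly}(1/\varepsilon)\log n$ steps, for every $K$, even if the gradients and their noise are fully dense. Uncompressed SGD can need $\Omega(n/\log n)$ samples on this class. The increase is necessary: every non-increasing schedule can be forced to take $\Omega(n/K)$ steps. Adding weight decay improves the dependence on $\varepsilon$ to that of Frank–Wolfe methods.

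## 1 Introduction

Data-parallel SGD requires $P$ nodes to exchange $n$-dimensional gradients at every step. Sparsification cuts this cost. Each node adds its new gradient to a local error vector, transmits the $K$ largest entries, and keeps the remainder. Alistarh et al. [1] named this algorithm *TopK SGD* and proved that it converges, concurrently with Stich et al. [2].

Both analyses, like most later ones, compare the shared model $v_t$ with the auxiliary sequence
$$x_t=x_{t-1}-\alpha_t\bar G_t, \tag{1}$$
which applies each averaged stochastic gradient $\bar G_t$ in full. For one node, an $L_2$-smooth convex objective and total noise variance $\sigma_2^2$, this approach bounds the error after $T$ steps by [4]
$$O\left(\frac nK\cdot\frac{L_2\|x^*\|^2}{T}+\frac{\sigma_2\|x^*\|}{\sqrt T}\right). \tag{2}$$
The bound is vacuous for $T\le n/K$ and is never better than that of SGD. It also holds when the $K$ entries are chosen at random.

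Alistarh et al. had more in mind. They proposed that selection by magnitude keeps stale updates harmless even when some are delayed forever. They suggested that learning rate tuning might be necessary. They also asked whether convergence should be measured at $v_t$ or at $x_t$. We take up these three points in the regime $T\ll n/K$, where almost every coordinate of a node's error vector is never transmitted.

**Contribution.** We consider smooth convex objectives with a near-minimizer that has bounded $\ell_1$ norm and is spread over at least $KT$ coordinates. For nodes that sample from a common distribution, our results are as follows.

- With a geometrically increasing learning rate, or *warm-up*, the algorithm of [1] reaches accuracy $\varepsilon$ in $\mathrm{poly}(1/\varepsilon)\log n$ steps (Theorem 1). One sample per step suffices, and gradients need not be sparse or concentrated.
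- With decoupled weight decay, $\tilde O(1/\varepsilon)$ steps suffice for exact gradients, which is optimal for one node. With noise, $\tilde O(\varepsilon^{-3}\log n)$ steps suffice (Theorem 2).
- Dense SGD can need $\Omega(n/\log n)$ samples on the same class. On these instances $v_t$ converges while $x_t$ does not (Theorem 3).
- With any non-increasing learning rate, the algorithm of [1] can need $\Omega(n/K)$ steps on problems that warm-up solves in $O(1)$ steps (Theorem 4).

The main observation is that the transmitted vectors point downhill for the *current* gradient when summed over time, however old their contents are. The error vector acts as momentum, and the squared norm of its top $K$ entries acts as kinetic energy. Warm-up supplies the friction.

**Related Work.** We cover the three lines of work closest to ours.

**Sparsification.** The contraction-based theory of error accumulation was developed in [2, 3, 4], and tight analyses appear in [5]. The lower bounds of [6] concern a worst-case compressor rather than TopK. Shi et al. [7] improve the contraction factor under a distributional assumption on the accumulated vector. Richtárik et al. [8] show that a different method, EF21, saves communication over gradient descent when features are rare. Moayedikia [9] gives dimension-free buffer bounds for a compressed-momentum variant. We know of no earlier guarantee for TopK SGD itself that is logarithmic in $n$ for dense gradients and fixed $K$.

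**Learning in $\ell_1$ Geometry.** Logarithmic dependence on $n$ is known for algorithms designed to achieve it, such as the sparsified mirror descent of Acharya et al. [10]. Our exponents $1/\varepsilon$ and $1/\varepsilon^3$ are those of Frank–Wolfe [11] and its stochastic momentum variant [12]. What is new is that TopK SGD has such guarantees.

**Analytic Techniques.** Non-Euclidean kinetic energies are used for momentum methods in [13, 14], and the link between decoupled weight decay and norm-constrained optimization appears in [14, 15]. Our inequality over a time window resembles the multipliers of Zames and Falb [16]. We track the growing $\ell_1$ distance to the solution as DeVore and Temlyakov [17] do for greedy approximation. The lower bound in Theorem 3 is the span argument of Warmuth and Vishwanathan [18]. Theorem 4 uses the standard device of smoothing a maximum of affine functions [19].

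## 2 Preliminaries

**Background and Assumptions.** The objective $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, with $f^*=\inf f>-\infty$ and $f(0)-f^*\le\Delta$. We write $\|\cdot\|$ for the Euclidean norm. The operator $\mathsf{TopK}$ keeps the $K$ entries of largest magnitude, breaking ties by lowest index. Define
$$\|x\|_{(K)}=\|\mathsf{TopK}(x)\|,\qquad \|x\|_*=\min\Big\{\sum_j\|h_j\|:\ x=\sum_jh_j,\ \text{each }h_j\text{ is }K\text{-sparse}\Big\}.$$
These are dual norms [20], and the first is monotone in the magnitudes of the entries. Sorting the entries and cutting them into blocks of size $K$ gives $\|x\|_*\le\|x\|_{(K)}+\|x\|_1/\sqrt K$.

**Definition 1.** The function $f$ is *$(K,L)$-smooth* if $\|\nabla f(x+h)-\nabla f(x)\|_{(K)}\le L\|h\|$ for all $x$ and all $K$-sparse $h$.

We assume this throughout. It holds with $L=L_2$ if $f$ is $L_2$-smooth. It holds with $L=KL_1$ if $\nabla f$ is $L_1$-Lipschitz from $\ell_1$ to $\ell_\infty$. For all $x$ and $h$, it implies
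$$\begin{aligned}\|\nabla f(x+h)-\nabla f(x)\|_{(K)}&\le L\|h\|_*,\\ f(x+h)&\le f(x)+\langle\nabla f(x),h\rangle+\tfrac L2\|h\|_*^2,\\ \|\nabla f(x)\|_{(K)}^2&\le2L(f(x)-f^*).\end{aligned} \tag{3}$$
The first line follows by decomposing $h$, the second by integration, and the third by taking $h=-\mathsf{TopK}(\nabla f(x))/L$.

**Stochastic Gradients.** Let $g_t=\nabla f(v_{t-1})$. At step $t$, node $p$ obtains a vector $G_t^p$ whose mean, given the past, is $\mu_t^p$. We assume that
$$\frac1P\sum_p\mu_t^p=g_t,\qquad \|\mu_t^p-g_t\|_\infty\le\zeta,$$
and that each entry of $G_t^p-\mu_t^p$ is conditionally sub-Gaussian with variance proxy $\sigma^2$. No independence across entries or nodes is needed. If the nodes share a distribution, then $\zeta=0$.

## 3 The TopK SGD Algorithm

**Algorithm Description.** A bar denotes an average over nodes.

> **Algorithm 1.** Start from $v_0=e_0^p=0$. For $t=1,\dots,T$, each node $p$ does the following.
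>
> 1. Compute and broadcast $u_t^p=\mathsf{TopK}(e_{t-1}^p+\alpha_tG_t^p)$.
> 2. Store the error $e_t^p=e_{t-1}^p+\alpha_tG_t^p-u_t^p$.
> 3. Update $v_t=(1-\omega)v_{t-1}-\bar u_t$.

With $\omega=0$ this is the algorithm of [1]. A positive $\omega$ adds decoupled weight decay, which needs no communication. Our upper bounds use the warm-up schedule
$$\alpha_t=\alpha_0(1-\rho)^{-t}.$$

**Analysis Preliminaries.** We set $u_t^p=e_t^p=0$ for $t\le0$. Every node satisfies
$$\langle u_t,e_t\rangle=0,\qquad\|e_t\|_{(K)}\le\|u_t\|. \tag{4}$$
The second property is specific to selection by magnitude. With exact gradients, it gives
$$\alpha_t\langle g_t,u_t\rangle=\|u_t\|^2-\langle e_{t-1},u_t\rangle\ge\tfrac12\|u_t\|^2-\tfrac12\|u_{t-1}\|^2. \tag{5}$$
Dividing by $\alpha_t$ and summing shows that $\sum_t\langle g_t,u_t\rangle\ge0$ for every non-decreasing schedule. No bound on staleness is used.

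### 3.1 An Assumption on the Solution

**Assumption A.** There is a point $z$ with
$$f(z)\le f^*+\varepsilon,\qquad \|z\|_*\le R,\qquad \|z\|_{(K)}\le R/T.$$

**Discussion.**

- The norm bounds hold with $R=2R_1/\sqrt K$ whenever $\|z\|_1\le R_1$ and $\|z\|_\infty\le R_1/(KT)$. Thus the solution must be spread over about as many coordinates as one node transmits in total.
- This is a form of overparameterization. Writing each parameter as a sum of $KT$ parameters enforces it for any objective, without changing $L_1$, $R_1$ or $\sigma$.
- Unlike the analytic assumption of [1], it concerns a single point and says nothing about the trajectory.

All proofs appear in the appendix.

## 4 Analysis in the Convex Case

**Technical Preliminaries.** Inequality (5) sees the full noise of one sample. To benefit from the averaging done by the error vector, we extend it to a window of $\tau\ge1$ steps. The integer $\tau$ is not an input to Algorithm 1. For a sufficiently small absolute constant $\eta>0$, we require
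$$\rho\tau\le\eta,\qquad \alpha_T\tau L\le\eta\rho. \tag{6}$$

Let $S_{s,t}=\sum_{k=s+1}^t\alpha_k$ and $S_t=S_{t-\tau,t}$, extending the formula for $\alpha_k$ to $k\le0$. For a fixed node, define a vector $B_t$ by
$$B_{t,i}=\max_{\max(0,t-\tau)\le s<t}\ \frac{\big|\sum_{k=s+1}^t\alpha_k(G_{k,i}-g_{t,i})\big|}{\sqrt{S_{s,t}S_t}}.$$

**Lemma 1.** *On every sample path, with $b=\|B_t\|_{(K)}$,*
$$\langle g_t,u_t\rangle\ge\frac{\|u_t\|^2-\|u_{t-\tau}\|^2}{2S_t}-b\|u_t\|-\frac{S_tb^2}2.$$
*Moreover, $\|u_t\|\le\|u_r\|+S_t(\|g_t\|_{(K)}+b)$ for $t-\tau\le r\le t$.*

We now pass to deterministic quantities. For random variables $X^1,\dots,X^P$, let $[X]=(\mathbf E\frac1P\sum_p(X^p)^2)^{1/2}$. Set
$$F_t=\mathbf Ef(v_t)-f^*,\qquad w_t=\big[\|u_t\|\big],\qquad s_t=\big[\|v_t-v_{t-1}\|_*\big],$$
with $w_t=s_t=0$ for $t\le0$. Further, set
$$h_t^2=\frac1\tau\sum_{k=t-\tau+1}^tw_k^2,\qquad \nu=\sqrt K\left(\zeta+3\sigma\sqrt{\frac{\log(2n\tau)}\tau}\right),\qquad\gamma_t=\alpha_t\Big(\nu+L\sum_{k=t-\tau+1}^ts_k\Big).$$
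The ratio $\theta=\tau\alpha_t/S_t$ does not depend on $t$, and $1\le\theta\le1/(1-\eta)\le2$.

**Lemma 2.** *Under (6), for $1\le t\le T$,*
$$\alpha_t\mathbf E\langle g_t,\bar u_t\rangle\ge\tfrac\theta2(h_t^2-h_{t-1}^2)-\gamma_tw_t-\tfrac\tau2\gamma_t^2, \tag{7}$$
$$w_t\le h_t+\eta\sqrt{2\alpha_tF_t}+\tau\gamma_t. \tag{8}$$

**The Convergence Bound.** Below, $z$ is any point, $\delta=f(z)-f^*$, and $C$ is an absolute constant. Our main result concerns the last iterate of the unmodified algorithm.

**Theorem 1.** *If $\omega=0$ and (6) holds, then*
$$\mathbf Ef(v_T)-f^*\le C\left(\delta+\Big(\frac{\alpha_0}{\alpha_T}\Big)^{1/7}\Big(\Delta+\frac{\rho\|z\|^2+\rho^2\|z\|_*^2}{\alpha_0}\Big)+\frac{\alpha_T\nu^2}{\rho^2}\right).$$

The exponent is small in part because the iterates may drift far from $z$ in the norm $\|\cdot\|_*$. Weight decay prevents this drift.

**Theorem 2.** *If $\omega=\rho$ and (6) holds, then*
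$$\mathbf Ef(v_T)-f^*\le C\left(\delta+\frac{\alpha_0}{\alpha_T}\Delta+\frac{\rho^2(\|z\|_*+T\|z\|_{(K)})^2}{\alpha_T}+\frac{\alpha_T\nu^2}{\rho^2}\right).$$

In both bounds, the dimension enters only through the logarithm in $\nu$.

**Corollary 1.** *Fix $R>0$ and $0<\varepsilon\le\Delta/2$. Let $\tilde R=(\Delta/\varepsilon)^3R$ in the case $\omega=0$, and $\tilde R=R$ in the case $\omega=\rho$. There is a warm-up schedule of length*
$$T=\tilde O\left(\Big(1+\frac{L\tilde R^2}\varepsilon\Big)\Big(1+\frac{K\sigma^2\tilde R^2\log(2n)}{\varepsilon^2}\Big)\right)$$
*that achieves $\mathbf Ef(v_T)-f^*=O(\varepsilon)$ whenever Assumption A holds and $\sqrt K\zeta\tilde R\le\varepsilon$. The hidden logarithms do not involve $n$ or $P$.*

In $\ell_1$ terms, $LR^2=4L_1R_1^2$ and $K\sigma^2R^2=4\sigma^2R_1^2$. The same number of steps therefore suffices for every $K$, including $K=1$.

## 5 Lower Bounds

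We first compare with uncompressed training. Call a method *linear* if its output is a linear combination of the stochastic gradients it has computed. This covers SGD started at zero with any learning rates, batch sizes, momentum, weight decay and averaging.

**Theorem 3.** *Fix $K$ and $\varepsilon>0$. For all large $n$, there is a family of convex regression problems on $\mathbb R^n$, with $f^*=0$, for which the following hold.*

1. *On every member, Algorithm 1 with $\omega=0$, warm-up and one example per node per step achieves $\mathbf Ef(v_T)\le\varepsilon$ with $T=O_\varepsilon(\log n)$.*
2. *Any linear method with expected error below $1/12$ on every member uses $\Omega_\varepsilon(n/(K\log n))$ examples.*
3. *Any method with that guarantee which selects coordinates without looking at the labels, such as random sparsification, updates $\Omega_\varepsilon(n/(K\log n))$ coordinates.*

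The auxiliary sequence (1) is itself a linear method. For fixed $P$, it therefore has constant error on some member at a time when $v_T$ is already accurate. Theorem 1 cannot be obtained by proving that $x_t$ converges.

Next we show that warm-up cannot be omitted.

**Theorem 4.** *Let $n\ge2K$, $\omega=0$ and $\alpha_1\ge\alpha_2\ge\dots>0$. There is a convex $(K,2)$-smooth function with $f^*=0$ and $f(0)\le7$ for which the following hold.*

1. *For every $\varepsilon\in(0,1]$, some $z$ has $f(z)\le\varepsilon$, $\|z\|_*\le9/\varepsilon$ and $\|z\|_{(K)}\le36K/(n\varepsilon)$.*
2. *With exact gradients, Algorithm 1 has $f(v_t)\ge1/40$ for all $t\le n/(2K)$.*

By Corollary 1, once $n/K$ exceeds an absolute constant, a single warm-up schedule of constant length brings all these functions below $1/100$.

## 6 Discussion

**Learning Rate.** Theorems 1 and 4 confirm the suggestion in [1] that tuning can be necessary. The required direction differs from the constant and decreasing rates analyzed there. Warm-up is also among the heuristics used in practice by Lin et al. [21].

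**Optimality.** For one node and exact gradients, the count $\tilde O(LR^2/\varepsilon)$ obtained with weight decay is optimal up to a logarithm. This follows from the usual sparsity argument [11]. Take $f(x)=\frac L2\|x-z\|^2$, where $z$ has $2KT$ nonzero entries, each equal to $R/(2T\sqrt K)$. Assumption A holds, and every $KT$-sparse point has error at least $LR^2/(8T)$.

**Comparison with Gradient Descent.** Suppose that the Hessian entries are $O(L_2/n)$ and the entries of $x^*$ are $O(\|x^*\|/\sqrt n)$. Then Assumption A holds for all $T\le n/K$, with $LR^2=O(L_2\|x^*\|^2)$. In this range, with weight decay and exact gradients, Corollary 1 removes the factor $n/K$ from (2) at the cost of a logarithm.

**Limitations.** Without weight decay, our step counts scale as $\varepsilon^{-7}$ for exact gradients and $\varepsilon^{-15}$ with noise. We do not claim that these exponents are tight. The bounds require convexity and small heterogeneity $\zeta$, and they do not improve with $P$. Some spread condition is unavoidable for our schedules, since (6) gives $\sum_t\alpha_t\le\eta/L$, too little to minimize even $\frac L2(x_1-1)^2$.

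## 7 Conclusions

TopK SGD can converge long before it has transmitted most coordinates, and long before SGD would converge. In this regime it behaves as a momentum method in $\ell_1$ geometry, and without weight decay it needs an increasing learning rate. The exact exponent for the unmodified algorithm remains open, as does a non-convex counterpart.

## A Proofs for the Convex Case

All second moments below are finite, because $\nabla f$ is Lipschitz and the noise is sub-Gaussian. In the proofs of Theorems 1 and 2, $O(\cdot)$ hides absolute constants that do not depend on $\eta$. We write $N_t=\alpha_t\nu/(\eta\rho)$.

**Proof of Lemma 1.** Fix a coordinate $i$ selected at step $t$. Let $\ell<t$ be the last earlier step at which it was selected, or $0$ if there is none. Then $e_{\ell,i}=0$. For $\max(\ell,t-\tau)\le s<t$,
$$u_{t,i}=e_{s,i}+S_{s,t}\,g_{t,i}+\beta_s,\qquad|\beta_s|\le B_{t,i}\sqrt{S_{s,t}S_t}. \tag{9}$$

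If $\ell\le t-\tau$, take $s=t-\tau$ and multiply by $u_{t,i}/S_t$. This gives
$$g_{t,i}u_{t,i}\ge\frac{u_{t,i}^2-e_{t-\tau,i}^2}{2S_t}-B_{t,i}|u_{t,i}|.$$
If $\ell>t-\tau$, take $s=\ell$. This gives
$$g_{t,i}u_{t,i}=\frac{u_{t,i}^2-\beta_\ell u_{t,i}}{S_{\ell,t}}\ge\frac{u_{t,i}^2-\beta_\ell^2}{2S_{\ell,t}}\ge\frac{u_{t,i}^2}{2S_t}-\frac{S_tB_{t,i}^2}2.$$
Summing over the $K$ selected coordinates, with Cauchy–Schwarz and (4), proves the first claim.

The second claim is trivial for $r=t$. Otherwise, (9) with $s=\max(\ell,r)$ gives $|u_{t,i}|\le|e_{r,i}|+S_t(|g_{t,i}|+B_{t,i})$. Take the Euclidean norm over the selected coordinates and apply (4). ∎

**Proof of Lemma 2.** We split
$$G_k-g_t=(G_k-\mu_k)+(\mu_k-g_k)+(g_k-g_t)$$
and bound the contribution of each part to $[b]$.

For the first part, the definition of $B_t$ involves at most $n\tau$ normalized martingale sums $X$. Each is sub-Gaussian with variance proxy
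$$\frac{\sigma^2\sum_{k=s+1}^t\alpha_k^2}{S_{s,t}S_t}\le\frac{\sigma^2\alpha_t}{S_t}\le\frac{2\sigma^2}\tau.$$
Hence $\mathbf E\exp(\tau X^2/(8\sigma^2))\le\sqrt2$, and Jensen's inequality gives $\mathbf E\max X^2\le8\sigma^2\log(2n\tau)/\tau$. The second part adds at most $\zeta$ to each entry of $B_t$. Together, these two parts contribute at most $\nu$.

The third part adds at most $\sum_k|g_{k+1,i}-g_{k,i}|$ to entry $i$, where $\max(1,t-\tau+1)\le k\le t-1$. By (3), it contributes at most $L\sum_{k=t-\tau+1}^{t-1}s_k$. Therefore
$$\alpha_t([b]+Ls_t)\le\gamma_t.$$

Averaging the first claim of Lemma 1 over nodes and randomness, with $S_t\le\tau\alpha_t$, now gives (7).

For (8), apply the second claim with an $r\in\{t-\tau+1,\dots,t\}$ for which $w_r\le h_t$. By (3), $[\|g_t\|_{(K)}]\le\sqrt{2LF_t}+Ls_t$. Thus $w_t\le h_t+\tau\alpha_t\sqrt{2LF_t}+\tau\gamma_t$. Finally, (6) gives $\tau^2\alpha_tL\le\eta^2$. ∎

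**Proof of Theorem 1.** Since $\omega=0$, we have $s_t\le w_t$, so (6) gives $\gamma_t\le\eta\rho(N_t+h_t)$. Define
$$d_t=\rho\Big(\|z\|_*+\sum_{k\le t}w_k\Big),\qquad M_t=\alpha_tF_t+h_t^2+d_t^2+N_t^2.$$
By (8),
$$w_t\le h_t+O(\eta)\sqrt{M_t}. \tag{10}$$

*Step 1: energy.* Combining the second line of (3) with (6), (7) and (10) gives
$$\alpha_tF_t+\tfrac\theta2h_t^2\le\alpha_tF_{t-1}+\tfrac\theta2h_{t-1}^2+O(\eta\rho)M_t. \tag{11}$$

*Step 2: convexity.* Let $y_t^p=-z-\sum_{k\le t}u_k^p$. Then $\bar y_t=v_t-z$ and $[\|y_t\|_*]\le d_t/\rho$. Define
$$Q_t=\mathbf E\,\frac1P\sum_p\Big(\tfrac12\|y_t^p\|^2-\langle y_t^p,e_t^p\rangle\Big).$$
By (4), $\rho Q_t\ge-d_tw_t$. Because $\langle u_t^p,e_t^p\rangle=0$, the $p$-th summand changes at step $t$ by exactly
$$\tfrac12\|u_t^p\|^2-\alpha_t\langle G_t^p,y_{t-1}^p\rangle.$$
In expectation we may replace $G_t^p$ by $\mu_t^p$. We have $\|\mu_t^p-g_t\|_{(K)}\le\nu$, and convexity gives $\mathbf E\langle g_t,\bar y_{t-1}\rangle\ge F_{t-1}-\delta$. Hence
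$$\rho Q_t\le\rho Q_{t-1}-\rho\alpha_t(F_{t-1}-\delta)+\tfrac\rho2w_t^2+\eta\rho N_td_t. \tag{12}$$

*Step 3: a Lyapunov function.* Let
$$Z_t=\frac\theta2h_t^2+\frac\rho6Q_t+\frac5{72}d_t^2,\qquad\Gamma(h,d)=\frac{h^2}2-\frac{dh}6+\frac{5d^2}{72}.$$
The form $\Gamma$ is positive definite, and (10) gives $Z_t\ge\Gamma(h_t,d_t)-O(\eta)M_t$.

Add (11), one sixth of (12), and $5/72$ times the inequality $d_t^2\le d_{t-1}^2+2\rho d_tw_t$. Using (10), we obtain
$$\alpha_tF_t+Z_t\le\Big(1-\frac\rho6\Big)\alpha_tF_{t-1}+Z_{t-1}+\rho\Big(\frac{h_t^2}{12}+\frac{5d_th_t}{36}\Big)+\rho\alpha_t\delta+O(\eta\rho)M_t.$$
The identity
$$\frac56\Gamma(h,d)-\frac{h^2}{12}-\frac{5dh}{36}=\frac13\Big(h-\frac{5d}{12}\Big)^2$$
bounds the third term on the right by $\frac56\rho Z_t+O(\eta\rho)M_t$.

Now define
$$U_t=(1-\rho/6)\,\alpha_{t+1}F_t+Z_t+N_t^2.$$
For small $\eta$, we have $U_t\ge cM_t$ with an absolute constant $c>0$. We also have
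$$(1-\rho/6)\alpha_{t+1}=\alpha_t\big(1+\tfrac56\rho+O(\eta\rho)\big),\qquad N_t^2-N_{t-1}^2\le2\rho N_t^2.$$
It follows that, for small enough $\eta$,
$$\begin{aligned}U_t-U_{t-1}&\le\tfrac56\rho(\alpha_tF_t+Z_t)+O(\eta\rho)M_t+\rho(2N_t^2+\alpha_t\delta)\\&\le\tfrac67\rho\,U_t+\rho(2N_t^2+\alpha_t\delta).\end{aligned}$$

*Step 4: solving the recursion.* Put $V_t=U_t/\alpha_t$ and $Y=2N_T^2/\alpha_T+\delta$. Since $N_t^2/\alpha_t$ is non-decreasing,
$$(1-\tfrac67\rho)(V_t-7Y)\le(1-\rho)(V_{t-1}-7Y).$$
As $1-\frac67\rho\ge(1-\rho)^{6/7}$, this yields
$$cF_T\le V_T\le(\alpha_0/\alpha_T)^{1/7}V_0+7Y.$$
Finally, $h_0=0$, $Q_0=\|z\|^2/2$ and $d_0=\rho\|z\|_*$, so
$$V_0=O\big(\Delta+(\rho\|z\|^2+\rho^2\|z\|_*^2)/\alpha_0+Y\big).$$
Substituting $Y=2\alpha_T\nu^2/(\eta\rho)^2+\delta$ proves the theorem. ∎

**Proof of Theorem 2.** Let $W=\max_{t\le T}w_t$ and $R_z=\|z\|_*+T\|z\|_{(K)}$. Since $v_t=-\sum_{k\le t}(1-\rho)^{t-k}\bar u_k$, we have $s_t\le2W$. By (6),
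$$\sum_{t=1}^T\gamma_t\le\eta(N_T+2W),\qquad\tau\gamma_t\le\eta^2(N_T+2W),\qquad\sum_{t=1}^T\alpha_tL\le\eta. \tag{13}$$

Write $v_t-v_{t-1}=-\rho(v_{t-1}-z)-\rho z-\bar u_t$. Smoothness, convexity and $(1-\rho)\alpha_t=\alpha_{t-1}$ give
$$\alpha_t(F_t-\delta)\le\alpha_{t-1}(F_{t-1}-\delta)-\rho\alpha_t\mathbf E\langle g_t,z\rangle-\alpha_t\mathbf E\langle g_t,\bar u_t\rangle+\tfrac12\alpha_tLs_t^2. \tag{14}$$
Error accumulation ensures $\sum_{k=1}^t\alpha_k\bar G_k=\bar e_t+\sum_{k=1}^t\bar u_k$. By unbiasedness and (4),
$$\Big|\sum_{k=1}^t\alpha_k\mathbf E\langle g_k,z\rangle\Big|\le R_zW.$$

Summing (14) and using (7) and (13), we get, for every $t\le T$,
$$\alpha_tF_t+\tfrac12h_t^2\le\alpha_T\delta+\alpha_0\Delta+\rho R_zW+O(\eta)(W^2+N_T^2). \tag{15}$$
By (8) and (13), $W^2$ is at most an absolute constant times the right side of (15). For small $\eta$, this implies
$$W^2=O(\alpha_T\delta+\alpha_0\Delta+\rho^2R_z^2+N_T^2).$$
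Substitute this into (15) at $t=T$ and divide by $\alpha_T$. ∎

**Proof of Corollary 1.** Let $\tau$ be the least positive integer with $9K\sigma^2\log(2n\tau)/\tau\le\varepsilon^2/\tilde R^2$. Then $\nu\le2\varepsilon/\tilde R$. Set
$$\rho=\frac{\eta}{\tau(1+2L\tilde R^2/\varepsilon)},\qquad\alpha_0=\frac{\rho^2R^2}\Delta,$$
and let $T$ be the first step with $\alpha_T\ge\rho^2\tilde R^2/\varepsilon$. Then $T=O(\rho^{-1}\log(\Delta/\varepsilon))$, which is the stated length.

We have $\alpha_T\le2\rho^2\tilde R^2/\varepsilon$, so (6) holds and $\alpha_T\nu^2/\rho^2\le8\varepsilon$. Also, $\alpha_T\ge2\alpha_0$ forces $\rho T\ge1/2$. Hence $\|z\|^2\le\|z\|_*\|z\|_{(K)}\le2\rho R^2$.

For $\omega=0$, we have $\alpha_T/\alpha_0\ge(\Delta/\varepsilon)^7$, so the middle term in Theorem 1 is at most $4\varepsilon$. For $\omega=\rho$, the two middle terms in Theorem 2 are at most $\varepsilon$ and $4\varepsilon$. ∎

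## B Proofs of the Lower Bounds

**Proof of Theorem 3.** Take the schedule of Corollary 1 for $\omega=0$, $L=K$, $R=2/\sqrt K$, $\Delta=1/2$, $\sigma=1$, and accuracy a small constant multiple of $\min(\varepsilon,1)$. Its length is $T=O_\varepsilon(\log n)$.

Form $D=\lfloor n/(KT)\rfloor$ disjoint blocks of $KT$ coordinates, and let $Ax\in\mathbb R^D$ list the block sums of $x$. Let $H(r)=r^2/2$ for $|r|\le1$, and $H(r)=|r|-1/2$ otherwise. For $j\le D$, define
$$f_j(x)=\mathbf E_a\,H(\langle Ax,a\rangle-a_j),$$
where the example $a$ is uniform on $\{\pm1\}^D$ and $a_j$ is its label.

Stochastic gradients have entries in $[-1,1]$, so we may take $\sigma=1$ and $\zeta=0$. Also $L_1\le1$ and $f_j(0)=1/2$. The point $z$ that spreads unit mass evenly over block $j$ has $f_j(z)=0$ and satisfies Assumption A. This proves part 1.

Now suppose that an output $\hat x$ satisfies $A\hat x\in V$, where $V$ is a random subspace of dimension at most $D/2$ whose law does not depend on $j$. Let $r_j\le1$ be the distance from the $j$-th standard basis vector to $V$. Then $\sum_jr_j^2\ge D/2$.

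Jensen's inequality and Khintchine's inequality $\mathbf E|\langle y,a\rangle|\ge\|y\|/\sqrt3$ give
$$f_j(\hat x)\ge H(r_j/\sqrt3)=r_j^2/6.$$
So some $j$ has $\mathbf Ef_j(\hat x)\ge1/12$.

For part 2, take $V$ to be the span of the first $\lfloor D/2\rfloor$ examples. For part 3, take the coordinate subspace of the first $\lfloor D/2\rfloor$ blocks that are selected. ∎

**Proof of Theorem 4.** All nodes behave identically, so we consider one. We first take $K=1$. Let $T=\lfloor n/2\rfloor$ and $c=1/40$, and choose $J\ge1$ with $2^J>T^2\alpha_1$.

*Step 1: an auxiliary function.* Let $I_j=(2^{j-2},2^{j-1}]$ and $\lambda_j(y)=6\cdot2^{-j}-4^{-j}y$. On points $\xi=(y,b_1,\dots,b_J)$, define
$$\ell_0=c+\lambda_0(y),\qquad \ell_j=\frac{c\,b_j}{|I_j|}+\lambda_j(y)\quad(1\le j\le J),\qquad\Phi=\max(0,\ell_0,\dots,\ell_J).$$
Let
$$\varphi(\xi)=\min_{\xi'}\big\{\Phi(\xi')+\tfrac12\|\xi-\xi'\|^2\big\}.$$
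This function is convex and $1$-smooth, and $0\le\varphi\le\Phi$. The minimum is attained at $\xi'=\xi-\nabla\varphi(\xi)$. The gradient $\nabla\varphi(\xi)$ is a convex combination of the slopes of the pieces that are maximal at $\xi'$.

For $0\le y<2^J$, let $\xi(y)$ be the point with first coordinate $y$ and $b_j=|I_j\cap[0,y]|$. Write
$$\nabla\varphi(\xi(y))=(-q(y),r_1(y),\dots,r_J(y)).$$
Then $0\le q\le1$ and $0\le r_j\le4c\,2^{-j}$. We claim three further properties:

- (a) $\varphi(\xi(y))\ge c$.
- (b) $q(y)=1$ for $y<1$.
- (c) $r_j(y)=0$ unless $2^{j-1}\le y<2^{j+3}$.

To prove them, let $k\ge0$ be least with $y<2^k$. The first coordinate of $\xi'$ is $y'=y+q(y)\in[y,2^{k+1}]$. At $\xi'$, we have $\ell_j\le c+\lambda_j(y')$ for all $j$. For $j\le k$, we also have $\ell_j\ge c+\lambda_j(y')-16c^24^{-j}$. Moreover,
$$\lambda_j(y')-\lambda_{j+1}(y')=3\cdot2^{-j}\big(1-y'/2^{j+2}\big).$$

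This difference is at least $\frac32\,2^{-j}$ for $j\ge k$, so $\ell_k>\ell_j$ for all $j>k$. It is at most $-3\cdot2^{-j}$ for $j\le k-4$, so $\ell_{j+1}>\ell_j$ for those $j$. Finally, $\lambda_k(y')\ge4\cdot2^{-k}$, so $\ell_k>c$. Thus $\Phi(\xi')>c$, and only pieces $\ell_j$ with $k-3\le j\le k$ can be maximal. This proves (a)–(c).

*Step 2: the objective.* Starting from $m_0=y_0=0$, define
$$m_t=m_{t-1}+\alpha_tq(y_{t-1}),\qquad y_t=y_{t-1}+m_t\qquad(1\le t\le T).$$
The numbers $m_t$ are positive and non-decreasing, and $y_t\le t^2\alpha_1<2^J$.

Set $\pi_{ji}=|I_j\cap(y_{i-1},y_i]|/m_i$ for $i\le T$, and $\pi_{ji}=0$ for $i>T$. Then $\sum_j\pi_{ji}\le1$. Define
$$f(x)=\varphi\Big(\sum_ix_i,\ \sum_i\pi_{1i}x_i,\ \dots,\ \sum_i\pi_{Ji}x_i\Big).$$
Each column of this linear map has squared norm at most $2$. Hence $\nabla f$ is $2$-Lipschitz from $\ell_1$ to $\ell_\infty$. Also $f\ge0$ and $f(0)\le6+c$.

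Let $z$ spread mass $9/\varepsilon$ evenly over the coordinates $i>T$. At the corresponding point $\xi$, we have $\ell_0<0$ and all $b_j=0$. Since $\lambda_j(y)\le9/y$, we get $f(z)\le\varepsilon$. This gives $f^*=0$ and part 1.

*Step 3: using monotonicity.* We claim that, for all $j$ and all $t\le T$,
$$\sum_{k=1}^t\alpha_kr_j(y_{k-1})\le\tfrac45m_t. \tag{16}$$
Consider a nonzero term. By (c), $y_{k-1}\ge1$. Let $t_1\le k-1$ be the first step with $y_{t_1}\ge1$. For $s\le t_1$, property (b) and the monotonicity of the schedule give
$$m_s^2-m_{s-1}^2\ge\alpha_sm_s\ge\alpha_km_s.$$
Summing over $s$ yields $\alpha_k\le m_{t_1}^2\le m_tm_{k-1}$. By (c), the left side of (16) is therefore at most
$$4c\,2^{-j}m_t\sum_{k:\ y_{k-1}<2^{j+3}}m_{k-1}\le32c\,m_t=\tfrac45m_t.$$

*Step 4: the trajectory.* We show by induction that $v_t=(m_1,\dots,m_t,0,\dots,0)$. The linear map sends this point to $\xi(y_t)$, so part 2 will follow from (a).

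Assume the claim before step $t$, and consider a coordinate $i\ge t$ and a step $k\le t$. If $r_j(y_{k-1})\neq0$, then $I_j\subset[0,y_{k-1}]$ by (c), and so $\pi_{ji}=0$. The gradient entry at step $k$ is therefore $-q(y_{k-1})$, and the accumulated value at step $t$ is $-m_t$.

A coordinate $i<t$ was reset at step $i$. Its accumulated value is
$$-(m_t-m_i)+\sum_j\pi_{ji}\sum_{k=i+1}^t\alpha_kr_j(y_{k-1}),$$
which lies in $(-m_t,\frac45m_t]$ by (16). The algorithm thus selects coordinate $t$ and sets it to $m_t$, completing the induction.

*Step 5: general $K$.* Split the coordinates into $n'=\lfloor n/K\rfloor$ consecutive groups of size $K$, ignoring any remainder. Apply the construction in dimension $n'$ to the variables
$$X_i=K^{-1/2}\sum_{l\in\text{group }i}x_l.$$
Accumulated entries within a group are always equal, so TopK SGD on $x$ is exactly Top-1 SGD on $X$.

A $K$-sparse change $h$ moves $X$ by at most $\|h\|$ in $\ell_1$, so the objective is $(K,2)$-smooth. A point $z$ that is constant on groups, and zero on the remainder, has $\|z\|_*\le\|X(z)\|_1$ and $\|z\|_{(K)}=\|X(z)\|_\infty$. The point of Step 2 occupies at least $n'/2\ge n/(4K)$ groups, which gives part 1. Since $\lfloor n'/2\rfloor=\lfloor n/(2K)\rfloor$, part 2 follows as well. ∎
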